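# A Short Proof of the Correctness and Convergence of the PLP-DRR Refinement Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method PLP-DRR of Tabatabaee, Bouillard and Le Boudec bounds delays in networks with Deficit Round-Robin (DRR), token-bucket sources and arbitrary topology. Its refinement phase lets finitely many workers improve a shared collection of bounds asynchronously. The main theorem about the method states that, from a valid start, the bounds remain valid and converge, and that all schedules that run every refinement infinitely often have the same limit. We give a simpler proof of this theorem, in the same network model. First, validity and uniqueness of the limit follow from one invariance property, without matching two executions or comparing them with a synchronous iteration. Second, the burstiness bounds computed by Polynomial-size Linear Programming (PLP) are justified by one substitution in the linear program, without modifying the trajectory of the network. We also verify that the refinements are isotone, which the original proof leaves implicit.

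## I. Introduction

Deficit Round-Robin (DRR) divides the capacity of an output port among classes of traffic. In a time-sensitive network, its analysis is circular: the service guaranteed to one class depends on the bursts of the others, and these bursts depend on the service they receive. Tabatabaee, Bouillard and Le Boudec [1] handle this with PLP-DRR, which combines the DRR strict service curves of [2] with the Polynomial-size Linear Programming (PLP) of [3]. Four types of refinement update a shared memory, possibly from outdated readings. Their main result [1, Theorem 4] is that the memory always holds valid bounds, that it converges, and that all fair schedules have the same limit. Its proof has two substantial parts.

The first part concerns schedules. In [1, Lemma 2], the updates of one execution are matched recursively with a subsequence of the updates of another. The classical alternative is the chaotic iteration argument of Cousot and Cousot, for which Apt [4, Theorem 7] gives a direct proof; see [5] for asynchronous iterations. That proof introduces a synchronous iteration and compares a sequential execution with it by two inductions. On a finite lattice, one comparison with a common fixed point suffices, as in Garg and Garg [6, Theorem 1]. With real-valued bounds, however, the limit of an isotone iteration need not be a fixed point, so this shortcut would require a proof that the refinements are continuous.

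The second part concerns bursts. PLP-DRR uses the value of a backlog program as a bound on the output burstiness of an aggregate of flows. This idea appears in Bouillard's work [7, Lemma 2], [3, Theorem 4]. Those proofs, and that of [1, Lemma 1], build a second trajectory in which the sources become greedy at a chosen instant. One must then show that this trajectory is admissible and control its departures just after that instant.

The contributions of this paper are the following.

- We derive validity and independence of the schedule from one invariance property. In the finite-lattice argument, we replace the fixed point by the set of states that a fair execution eventually matches or improves on. Representing a limit by such a set is a standard device of order theory, and fairness is used as in [4].
- We prove the burstiness bound on the actual trajectory, by choosing the value of one variable per flow in the linear program. Together with the classical stopped-time argument, in the form of [7, Theorem 1], this also gives the bounds at the cuts.

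No result of [1] is used. From the literature we use single-node bounds [2], [8] and, only to initialize the memory, the validity of Total Flow Analysis (TFA) [9], [10].

Section II gives the model and Section III the background. Section IV outlines the proof. Sections V and VI state the results, and Section VII proves them. Section VIII concludes. For completeness, the appendices derive two background facts that [1] takes from earlier work.

## II. System Model

### A. Deficit Round-Robin Scheduling

A cumulative process $X(t)$ counts the bits observed during $[0,t)$. It is finite, non-decreasing and left-continuous, and $X(t^+)$ denotes its right limit. It has *arrival curve* $\alpha$ if $X(t)-X(s)\le\alpha(t-s)$ for $s\le t$. A queue with arrivals $A$ and departures $D\le A$ has *delay bound* $d$ if $A(t)\le D(t+d)$ for all $t$. It has *strict service curve* $\beta$ if $D(t)-D(s)\ge\beta(t-s)$ whenever $A>D$ on $(s,t]$.

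The rate-latency function is $\beta_{R,T}(t)=R[t-T]^+$. The token-bucket function is $\gamma_{r,b}(t)=b+rt$ for $t>0$, with $\gamma_{r,b}(0)=0$.

Each node $v$ is an output port with one FIFO queue per class. The queues are served by DRR, and their aggregate receives the strict service curve $B^v=\beta_{R^v,T^v}$. Class $c$ has maximum packet size $l_c^v$ and a quantum at least as large.

### B. Network Model and Resulting Graphs

There are finitely many flows. Flow $f$ has a class, a path without repeated nodes, and the arrival curve $\gamma_{r_f,b_f}$ at its source. A *trajectory* is one possible behavior of the network. We make explicit two conventions that are built into the linear programs of [1], [3].

1. Data keep their order along an edge, and the departure process of a flow at one node is its arrival process at the next. Any intermediate delay, such as packetization, must thus be counted in the service curves.
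2. The output of class $c$ at $v$ has arrival curve $\gamma_{R^v,l_c^v}$ (line shaping).

The paths of class $c$ induce a directed graph, which may have cycles. A fixed set of edges is cut, leaving a forest directed towards its roots. The cuts divide flows into *segments*. They only serve the analysis: all processes below are those of the uncut network.

A segment $f$ inherits the rate $r_f$ of its flow. We let $v_f$ denote its first node and $A_f$ its arrival process there. If $f$ starts at a cut, $f^-$ denotes the preceding segment, whose output is $A_f$.

For $0<\theta\le\infty$, a process $X$ made of flows of total rate $r$ has *burst $b$ before $\theta$* if

$$X(t)-X(s)\le b+r(t-s)\qquad(0\le s\le t<\theta).\tag{1}$$

In that case (1) also holds with $X(t^+)$ in place of $X(t)$. A *burstiness bound* is a burst before $\infty$.

## III. Network Calculus Background

### A. Strict Service Curves of DRR

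Fix a node $v$ and a class $c$, and split the other classes into two sets $J$ and $\bar J$. Let $[\cdot]^+_\uparrow$ denote the non-negative, non-decreasing closure.

**Fact 1** ([2]; see Appendix A). *If the output of each class $j\in\bar J$ at $v$ has arrival curve $\alpha_j^*$, then class $c$ has the strict service curve*

$$\Gamma_c^J\circ\Big[B^v-\sum_{j\in\bar J}\alpha_j^*\Big]^+_\uparrow .\tag{2}$$

*Here $\Gamma_c^J$ is a maximum of two rate-latency functions that depend only on quanta and packet sizes.*

Suppose that the $\alpha_j^*$ are token buckets with total rate $r$ and total burst $b$. The closure in (2) is then $\beta_{R^v-r,\,(R^vT^v+b)/(R^v-r)}$ if $r<R^v$ and $b<\infty$, and zero otherwise. Hence (2) is a maximum of rate-latency functions whose rates lie in a finite set independent of the bursts.

### B. Total Flow Analysis (TFA)

**Fact 2** ([8]–[10]). *In a FIFO queue with arrival curve $\alpha$ and strict service curve $\beta$, the horizontal deviation*

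$$\mathrm{hDev}(\alpha,\beta)=\sup_{t\ge0}\ \inf\{d\ge0:\alpha(t)\le\beta(t+d)\}$$

*is a delay bound, and $t\mapsto\sup_{s\ge0}(\alpha(t+s)-\beta(s))$ is an arrival curve of the output. Given valid service curves for a class, TFA returns valid, possibly infinite, per-node delay bounds and per-flow burstiness bounds.*

### C. Polynomial-size Linear Programming (PLP)

Fix a class $c$. The programs take as parameters:

- curves $\beta_c^v$, each a finite maximum of rate-latency functions;
- delays $d_c^v\in[0,\infty]$;
- a vector $z_c$, with one entry $z_f\in[0,\infty]$ per segment that starts at a cut.

Put $\bar b_f=z_f$ for these segments, and $\bar b_f=b_f$ for those that start at a source. A constraint with an infinite upper bound is void.

*1) The backlog program.* Fix a node $w$ and a set $F$ of segments that cross it. Keep the subtree rooted at $w$, and truncate the segments at $w$. Let $D_f$ be the departure process of $f$ at $w$. Give $w$ an artificial successor $v_0$, and let $\mathrm{dp}(v)$ be the distance from $v$ to $v_0$.

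There are time variables $\mathbf t_{v,k}$ and process variables $\mathbf a^f_{v,k}$, for $0\le k\le\mathrm{dp}(v)$. The variable $\mathbf a^f_{v,k}$ represents the arrivals of $f$ at $v$ at time $\mathbf t_{v,k}$. When $v$ is the successor of the last node of $f$, it represents the departures of $f$ from that last node. There is one more variable $\mathbf y_f$ for each $f\in F$, written $\mathbf{Ft}^{v_f,f}_{v_0,0}$ in [1].

In the following constraints, $u$ is the successor of $v$ and $m=\mathrm{dp}(u)$.

- **(P1) Order.** $\mathbf t_{v,k}$ and $\mathbf a^f_{v,k}$ are non-increasing in $k$.
- **(P2) FIFO and delay.** For $k\le m$ and $f$ crossing $v$: $\ \mathbf a^f_{v,k}=\mathbf a^f_{u,k}$ and $0\le\mathbf t_{u,k}-\mathbf t_{v,k}\le d_c^v$.
- **(P3) Service.** $\sum_{f\text{ crossing }v}(\mathbf a^f_{u,m}-\mathbf a^f_{v,m+1})\ge\beta_c^v(\mathbf t_{u,m}-\mathbf t_{v,m+1})$.
- **(P4) Arrival.** For all $f$ and $k<k'$: $\ \mathbf a^f_{v_f,k}-\mathbf a^f_{v_f,k'}\le\bar b_f+r_f(\mathbf t_{v_f,k}-\mathbf t_{v_f,k'})$.
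- **(P5) Shaping.** For $k<k'\le m$: $\ \sum_{f\in S_v}(\mathbf a^f_{u,k}-\mathbf a^f_{u,k'})\le l_c^v+R^v(\mathbf t_{u,k}-\mathbf t_{u,k'})$.
- **(P6) Backlog.** For $f\in F$ and all $k$: $\ \mathbf y_f-\mathbf a^f_{v_f,k}\le\bar b_f+r_f(\mathbf t_{v_0,0}-\mathbf t_{v_f,k})$.

In [1], $S_v$ consists of the segments on edge $(v,u)$ other than those of interest. We allow any fixed set of segments that cross $v$. Define

$$P_{w,F}(\beta_c,d_c,z_c)=\sup\Big\{\sum_{f\in F}(\mathbf y_f-\mathbf a^f_{v_0,0}) : \text{(P1)–(P6)}\Big\}.$$

The zero assignment is feasible, so this value lies in $[0,\infty]$.

The next fact is the usual sampling of a FIFO trajectory, on which [3, Section 4] and [11] are based. It involves no arrival curve.

**Fact 3** (see Appendix B). *Let $\beta_c$ be strict service curves and $d_c$ delay bounds. For every trajectory and every $s\ge0$, there are values of $\mathbf t$ and $\mathbf a$ that satisfy (P1)–(P3) and have the following properties.*

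- *All times lie in $[0,s]$, $\mathbf t_{v_0,0}=s$, and $\mathbf a^f_{v_0,0}=D_f(s)$.*
- *Each $\mathbf a^f_{v,k}$ lies between $X(\mathbf t_{v,k})$ and $X(\mathbf t_{v,k}^+)$, where $X$ is the process it represents.*

*2) The program at the cuts.* For a segment $f$ that starts at a cut, let $\Phi_f(z_c)=P_{w,\{f^-\}}(\beta_c,d_c,z_c)$, where $w$ is the last node of $f^-$. The program FP-PLP treats $z_c$ as a variable and maximizes $\sum_f z_f$ over

$$Z(\beta_c,d_c)=\{z_c\text{ finite}: 0\le z_c\le\Phi(z_c)\}.\tag{3}$$

This is one linear program, with a separate copy of the backlog variables for each $f$. It returns a maximizer if it is bounded, and infinite bounds otherwise. (In [1] the source bursts are also variables, bounded by $b_f$. Setting them to $b_f$ only relaxes the other constraints.)

## IV. Overview of the Proof

The proof rests on two observations.

The first concerns the variable $\mathbf y_f$. It is meant to represent $A_f(s)$, but it occurs only in (P6) and in the objective. We may therefore give it the value $A_f(t)-r_f(t-s)$ for any $t\ge s$. The objective then bounds the output burst over $[s,t)$ directly.

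The second is that an execution cannot leave a set that contains its initial state and is closed under writes. The valid states form such a set. So do the states that a given fair execution eventually matches or improves on. The former set gives validity, and the latter shows that no execution can do better than a fair one.

## V. PLP and the Aggregate Burstiness of Flows

**Theorem 1** (Aggregate Burstiness). *Consider a trajectory of a network as in Section II, with strict service curves $\beta_c$ and delay bounds $d_c$ as in Section III-C. Let $0<\theta\le\infty$. If $A_f$ has burst $\bar b_f$ before $\theta$ for every segment $f$ of class $c$, then $\sum_{f\in F}D_f$ has burst $P_{w,F}(\beta_c,d_c,z_c)$ before $\theta$.*

The proof is in Section VII-A. The case $\theta=\infty$ gives [1, Theorem 1]. Since the sets $S_v$ are arbitrary, the flows of interest may also be kept in the shaping constraints.

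## VI. The Method PLP-DRR

A *state* $x=(\beta,d,z,b)$ consists of the parameters $\beta_c,d_c,z_c$ of all classes, together with a number $b_c^g\in[0,\infty]$ for each class $c$ and each node or edge $g$. The state is *valid* if, on every trajectory:

- $\beta_c^v$ is a strict service curve and $d_c^v$ a delay bound for class $c$ at $v$;
- $z_f$ is a burstiness bound for $A_f$;
- $b_c^g$ is a burstiness bound for the traffic of class $c$ that leaves node $g$ or uses edge $g$.

Write $x\preceq x'$ if every number of $x$ is at most that of $x'$ and every curve of $x$ is at least that of $x'$. The meet $x\wedge x'$ takes minima of numbers and maxima of curves. By the definitions, the meet of two valid states is valid.

### A. Initial Phase

The initial phase of [1] starts from the curves (2) with $\bar J=\emptyset$. It then alternates, finitely often, between TFA and updates of (2) with output arrival curves from Fact 2. Finally, it adds per-flow bursts to obtain $b$. By Facts 1 and 2, each step turns valid bounds into valid bounds, so the resulting state is valid.

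### B. Refinement Phase

There are four types of refinement.

- **(R1)** For a class $c$ and a node or edge $g$, compute $b_c^g=P_{w,F}(\beta_c,d_c,z_c)$. If $g$ is a node, then $w=g$ and $F$ contains all segments that cross it. If $g$ is an edge, then $w$ is its tail and $F$ contains the segments at $w$ whose flows use $g$.
- **(R2)** For a class $c$, compute $z_c$ by FP-PLP.
- **(R3)** For a node $v$ and every class $c$, take the maximum of $\beta_c^v$ and the curves (2) over all $J$. Here $\alpha_j^*$ is the token bucket with burst $b_j^v$ and the total rate of class $j$ at $v$.
- **(R4)** For a node $v$ and a class $c$, compute $d_c^v=\mathrm{hDev}(\alpha_c^v,\beta_c^v)$.

In (R4), $\alpha_c^v$ is the sum of the source curves at $v$ and one curve per incoming edge $e$. The latter is the token bucket with burst $b_c^e$, increased by a fixed packetizer term and capped by line shaping [9]. Thus $\alpha_c^v$ is non-decreasing in $b$, and it is an arrival curve when $b$ is valid.

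We view each refinement as a map $h$ from states to states, by putting trivial bounds ($+\infty$, or the zero curve) in the components that it does not compute.

In an *execution*, finitely many workers share a memory, whose content at time $t$ is $x^t$. Each worker performs one job at a time. A job chooses a refinement $h$, reads a snapshot $q$ of the memory, and later, under a lock, replaces the current content $p$ by

$$p\wedge h(q).\tag{4}$$

Other writes may occur between the read and the write. As in [1], a bounded time interval contains finitely many writes. The fairness hypothesis is:

**(H)** For every refinement $h$ and every time $t$, some job for $h$ starts after $t$.

**Theorem 2** (Correctness and Convergence; Theorem 4 of [1]). *Consider a network as in Section II and an execution that starts from a valid state $x^0$, such as the output of the initial phase.*

1. *The state $x^t$ is valid for every $t$.*
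2. *The limit $x^*=\lim_{t\to\infty}x^t$ exists. Its curves are finite maxima of rate-latency functions; its delays and bursts may be infinite.*
3. *If the execution satisfies (H), then $x^*\preceq\tilde x^*$ for the limit $\tilde x^*$ of any execution from $x^0$. In particular, all executions from $x^0$ that satisfy (H) have the same limit, whatever the order and duration of their jobs.*

The proof is in Section VII-B.

## VII. Proofs

### A. Proof of Theorem 1

Fix $s\le t<\theta$, and take the values given by Fact 3 at time $s$. They satisfy (P1)–(P3). They also satisfy (P4) and (P5), by (1) applied to $A_f$ and to the shaped outputs. For $f\in F$, set

$$\mathbf y_f=A_f(t)-r_f(t-s).$$

With $\tau=\mathbf t_{v_f,k}$, we have

$$\mathbf y_f-\mathbf a^f_{v_f,k}\le A_f(t)-A_f(\tau)-r_f(t-s)\le\bar b_f+r_f(s-\tau),$$

which is (P6). The assignment is thus feasible. As $D_f(t)\le A_f(t)$,

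$$\sum_{f\in F}\big(D_f(t)-D_f(s)-r_f(t-s)\big)\le\sum_{f\in F}(\mathbf y_f-\mathbf a^f_{v_0,0})\le P_{w,F}(\beta_c,d_c,z_c).\qquad\square$$

### B. Proof of Theorem 2

We first check the refinements one at a time.

**Lemma 1.** *Every refinement is isotone for $\preceq$ and maps valid states to valid states.*

*Proof.* (R1) Increasing $d_c$ or $z_c$, or decreasing $\beta_c$, relaxes the constraints, so $P_{w,F}$ is isotone. Validity is Theorem 1 with $\theta=\infty$.

(R2) As $\Phi$ is isotone, the set $Z$ in (3) is closed under componentwise maximum. A maximizer of the sum is therefore the greatest element of $Z$. So (R2) returns $\max Z$ if $Z$ is bounded, and $+\infty$ otherwise. This is isotone, because $Z$ grows when $d_c$ increases or $\beta_c$ decreases.

For validity, fix a trajectory and $\theta<\infty$. Let $z_f^\theta$ be the least burst of $A_f$ before $\theta$; it is finite, being at most $A_f(\theta)$. Since $A_f$ is the output of $f^-$, Theorem 1 gives $z^\theta\le\Phi(z^\theta)$. Hence $z^\theta\in Z$, and the result of (R2) is at least $z^\theta$ for every $\theta$.

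(R3), (R4) Validity follows from Facts 1 and 2. The curve (2) is non-increasing in the bursts. The horizontal deviation is non-decreasing in the arrival curve and non-increasing in the service curve. $\square$

*Proof of Theorem 2.* Call a set of states *closed* if it contains $x^0$ and, whenever it contains $p$ and $q$, it contains $p\wedge h(q)$ for every refinement $h$. In (4), both $p$ and $q$ are earlier contents of the memory. So, by induction on the writes,

$$\text{every execution from }x^0\text{ stays in every closed set.}\tag{5}$$

*1) Validity.* By Lemma 1, the valid states form a closed set. Apply (5).

*2) Convergence.* By (4), $x^t$ is non-increasing, so its delays and bursts converge in $[0,\infty]$. Each of its curves is a maximum of rate-latency functions with rates in a fixed finite set (Section III-A). For each rate, the least latency obtained so far is non-increasing, hence converges. The curve thus converges to a curve of the same form.

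*3) Independence of the schedule.* Assume (H). We show that

$$U=\{p: x^t\preceq p\text{ for some }t\}$$

is closed. It contains $x^0$. Given $p,q\in U$ and a refinement $h$, choose $t$ with $x^t\preceq p\wedge q$. Infinitely many jobs for $h$ start after $t$, and each worker leaves at most one job unfinished. So one of these jobs reads at a time $s>t$ and writes at a later time $t'$. By isotonicity,

$$x^{t'}\preceq x^t\wedge h(x^s)\preceq p\wedge h(q),$$

and $U$ is closed.

By (5), any other execution from $x^0$ stays in $U$. Every $p\in U$ satisfies $x^*\preceq p$, so $x^*\preceq\tilde x^*$. If both executions satisfy (H), symmetry gives $x^*=\tilde x^*$. $\square$

## VIII. Conclusion

The main theorem on PLP-DRR follows from a substitution in the backlog program and from the invariance property (5). The argument needs no continuity of the refinements or of the departure processes. Items 1 and 3 of Theorem 2 use only Lemma 1 and the existence of the limits. They therefore extend to any additional refinement that is isotone and preserves validity, provided that its service curves use finitely many rates.

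## References

Statement numbers refer to the arXiv versions where these are given.

[1] S. M. Tabatabaee, A. Bouillard, and J.-Y. Le Boudec, "Worst-case delay analysis of time-sensitive networks with deficit round-robin," arXiv:2208.11400, 2022.

[2] S. M. Tabatabaee and J.-Y. Le Boudec, "Deficit round-robin: A second network calculus analysis," *IEEE/ACM Transactions on Networking*, 2022. arXiv:2106.01034.

[3] A. Bouillard, "Trade-off between accuracy and tractability of network calculus in FIFO networks," *Performance Evaluation*, 2022. arXiv:2010.09263.

[4] K. R. Apt, "The essence of constraint propagation," *Theoretical Computer Science*, 1999. arXiv:cs/9811024.

[5] P. Cousot, "Asynchronous iterative methods for solving a fixed point system of monotone equations in a complete lattice," Research Report 88, Laboratoire IMAG, Grenoble, 1977.

[6] V. K. Garg and R. Garg, "Computing least fixed points with overwrite semantics in parallel and distributed systems," arXiv:2602.10486, 2026.

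[7] A. Bouillard, "Stability and performance guarantees in networks with cyclic dependencies," arXiv:1810.02623, 2018.

[8] J.-Y. Le Boudec and P. Thiran, *Network Calculus: A Theory of Deterministic Queuing Systems for the Internet*. Springer, 2001.

[9] L. Thomas, J.-Y. Le Boudec, and A. Mifdaoui, "On cyclic dependencies and regulators in time-sensitive networks," in *IEEE Real-Time Systems Symposium*, 2019.

[10] S. Plassart and J.-Y. Le Boudec, "Equivalent versions of total flow analysis," preprint, 2021.

[11] A. Bouillard and G. Stea, "Exact worst-case delay in FIFO-multiplexing feed-forward networks," *IEEE/ACM Transactions on Networking*, 2015.

## Appendix A: Background on DRR Strict Service Curves

We derive Fact 1, following [2]. At node $v$, let $Q_j$ be the quantum of class $j$ and $\delta_j<Q_j$ its maximum residual deficit. Put $Q_J=\sum_{j\in J}Q_j$. Then $\Gamma_c^J=\max(\beta_{R_1,T_1},\beta_{R_2,T_2})$, where

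$$R_1=\frac{Q_c}{Q_c+Q_J},\quad R_2=\frac{Q_c-\delta_c}{Q_c-\delta_c+Q_J},\quad T_2=\sum_{j\in J}(Q_j+\delta_j),\quad T_1=T_2+\frac{\delta_cQ_J}{Q_c}.$$

We use the interference bound of [2, Section 4, Eq. (7)]: if class $c$ is backlogged on $(s,t]$ and receives $\lambda$ bits there, then class $j\ne c$ receives at most $NQ_j+Q_j+\delta_j$ bits, where $N=\lfloor(\lambda+\delta_c)/Q_c\rfloor$. The classes together receive at least $B^v(t-s)$ bits, so

$$B^v(t-s)-\sum_{j\in\bar J}\alpha_j^*(t-s)\le\lambda+NQ_J+T_2 .$$

We have both $N\le(\lambda+\delta_c)/Q_c$ and $N\le\lambda/(Q_c-\delta_c)$. Substituting each and solving for $\lambda$ gives the two rate-latency bounds. Applying them to the subintervals of $(s,t]$ gives the closure in (2). $\square$

## Appendix B: Background on PLP

We derive Fact 3 by the construction that underlies [3], [11], allowing for jumps in the processes.

Let $A^v$ and $D^v$ be the total arrivals and departures of class $c$ at $v$. By FIFO, these data form one sequence, in which they both arrive and leave. Call its first $\xi$ bits the *prefix* $\xi$.

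Set $\mathbf t_{v_0,0}=s$ and proceed from the root to the leaves. At a node $v$ with successor $u$ and $m=\mathrm{dp}(u)$, we construct non-increasing sequences $\mathbf t_{v,k}$ and $\xi_{v,k}$, for $0\le k\le m+1$, such that

$$A^v(\mathbf t_{v,k})\le\xi_{v,k}\le A^v(\mathbf t_{v,k}^+).\tag{6}$$

For $f$ crossing $v$, let $\mathbf a^f_{v,k}$ be the amount of $f$ in the prefix $\xi_{v,k}$. This gives (P1) and the required bounds on $\mathbf a^f_{v,k}$.

*Prefixes for $k\le m$.* Write $\tau=\mathbf t_{u,k}$. We choose $\xi_{v,k}$ in $[D^v(\tau),D^v(\tau^+)]$. At the root, take $\xi_{w,0}=D^w(s)$.

At any other node, let $\varphi(\xi)$ be the amount of data bound for $u$ in the prefix $\xi$ of $v$; this function is continuous and non-decreasing. Let $\eta$ be the amount of data from $v$ in the prefix $\xi_{u,k}$ of $u$. By (6) at $u$,

$$\varphi(D^v(\tau))\le\eta\le\varphi(D^v(\tau^+)).$$

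Let $\xi_{v,k}$ be the least $\xi\ge D^v(\tau)$ with $\varphi(\xi)\ge\eta$. It lies in the stated interval, is non-increasing in $k$, and satisfies $\varphi(\xi_{v,k})=\eta$. Since the edge preserves order, $\mathbf a^f_{v,k}=\mathbf a^f_{u,k}$ for every segment on $(v,u)$.

For a segment that ends at $v$, including when $v$ is the root, use this equality to define $\mathbf a^f_{u,k}$. The value lies between the departures of $f$ from $v$ at $\tau$ and at $\tau^+$. At the root it equals $D_f(s)$.

*Times for $k\le m$.* Let $\mathbf t_{v,k}$ be the largest $t\in[0,\tau]$ with $A^v(t)\le\xi_{v,k}$. It exists by left-continuity and is non-increasing in $k$. The upper bound in (6) follows from maximality if $\mathbf t_{v,k}<\tau$, and from $D^v\le A^v$ otherwise. If $\tau\ge d_c^v$, then $A^v(\tau-d_c^v)\le D^v(\tau)\le\xi_{v,k}$. Hence $\tau-\mathbf t_{v,k}\le d_c^v$ in all cases, and (P2) holds.

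*The index $m+1$.* Let $\sigma$ be the last instant in $[0,\mathbf t_{u,m}]$ with $A^v(\sigma)=D^v(\sigma)$; it exists by left-continuity. Set $\mathbf t_{v,m+1}=\sigma$ and $\xi_{v,m+1}=A^v(\sigma)$, so that (6) holds. As $A^v(\sigma)=D^v(\sigma)\le\xi_{v,m}$, both sequences remain non-increasing. The queue is backlogged on $(\sigma,\mathbf t_{u,m}]$, so

$$\xi_{v,m}-\xi_{v,m+1}\ge D^v(\mathbf t_{u,m})-D^v(\sigma)\ge\beta_c^v(\mathbf t_{u,m}-\sigma),$$

which is (P3). $\square$
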